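# Function-Value Similarity Is Worth One Warm Start: Chaining Is Minimax Optimal in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Chained algorithms for federated learning exploit similarity between clients once, to find a good starting point, and then run a method that needs no similarity. We show that this is optimal when every client loss is uniformly within $\zeta_F$ of the global loss. With $R$ rounds of full participation, the minimax error is $\Theta\big(\min\{\Delta,\zeta_F\}(\frac{\sqrt\kappa-1}{\sqrt\kappa+1})^{2R}\big)$ for strongly convex losses, $\Theta(\min\{\zeta_F,\beta D^2/R^2\})$ for convex losses, and $\Theta(\min\{\Delta,\zeta_F\})e^{-\Theta(R/\kappa)}$ under the PL condition. For convex losses, one round of FedAvg is optimal up to a factor $1+o(1)$ among all algorithms that use $o(\sqrt{\beta D^2/\zeta_F})$ rounds. We also determine the round complexity under partial participation, up to constants for strongly convex losses and up to one logarithm for convex losses. The lower bounds hold for randomized algorithms, even if clients know their losses completely and send messages of any length subexponential in the dimension.

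## 1 Introduction

In federated learning, a server and $N$ clients solve

$$\min_{x\in\mathbb R^d}\Big[F(x)=\frac1N\sum_{i=1}^NF_i(x)\Big],$$

where only client $i$ has access to $F_i$. Communication rounds are the scarce resource, and a basic question is how many of them can be saved when the clients are similar.

Hou, Thekumparampil, Fanti and Oh (2022) proposed FedChain, which runs a local update method and passes its output to a global update method. Their analysis uses two measures of heterogeneity:

$$\zeta=\max_i\sup_x\|\nabla F_i(x)-\nabla F(x)\|,\qquad \zeta_F=\max_i\sup_x|F_i(x)-F(x)|.$$

The second is the quantity controlled by uniform convergence bounds, and by discrepancy bounds in domain adaptation (Mansour et al., 2009). It is also the stronger assumption, since $\zeta^2\le8\beta\zeta_F$ for $\beta$-smooth losses (Lemma D.1).

Hou et al. ask whether chaining is optimal. Their lower bound is stated for a localized version of $\zeta$, and it covers only algorithms that are zero-respecting and distance-conserving. It leaves a gap in each of their three settings. With $\kappa$ the condition number, the strongly convex bounds differ by a factor of at least $\kappa^{5/2}$ in the heterogeneity term. The convex bounds differ polynomially in $R$. The PL bounds differ by $\sqrt\kappa$ in the exponent.

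We prove that under $\zeta_F$, chaining is optimal in all three settings.

**Table 1:** Minimax error under full participation. Here $\Delta$ is the initial gap, $D$ is the initial distance to a minimizer, and $\Delta_F=\min\{\Delta,\zeta_F\}$. GD is gradient descent and AGD is Nesterov's accelerated method.

| Setting | Minimax error (Thms. 4.1, 5.1) | Attained by |
|---|---|---|
| Strongly convex | $\Theta\big(\Delta_F(\frac{\sqrt\kappa-1}{\sqrt\kappa+1})^{2R}\big)$ | FedAvg → FedSplit → AGD |
| General convex | $\Theta(\min\{\zeta_F,\beta D^2/R^2\})$ | Better of FedAvg and AGD |
| General convex, $R^2\ll\beta D^2/\zeta_F$ | $(1-o(1))\zeta_F$ | One round of FedAvg |
| PL | $\Theta(\Delta_F)\,e^{-\Theta(R/\kappa)}$ | Local minimization → GD |

**Contributions.** Our main results are the lower bounds in Table 1 and their extension to partial participation (Theorem 5.2). They need neither restriction on the algorithm. In the strongly convex case, both the prefactor and the base of the exponential are tight. The proofs replace the usual chain of coordinates by a tree of exponentially many candidate solutions, arranged so that all clients can be held within $\zeta_F$ of one public function. The matching upper bounds combine a one-round warm start with known methods.

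### 1.1 Related Work

Arjevani and Shamir (2015) split Nesterov's quadratic chain between two clients. Woodworth et al. (2020), Hou et al. (2022) and Patel et al. (2024) adapted this construction to gradient heterogeneity. In these instances the clients have different Hessians, so $\zeta_F=\infty$. Restricting them to a ball that contains the solution loses a polynomial factor in $\kappa$ or $R$. We know of no earlier tight bound in terms of $\zeta_F$. Similarity of Hessians behaves differently, since it improves the linear rate itself (Shamir et al., 2014; Kovalev et al., 2022).

Without similarity, Woodworth and Srebro (2016) proved lower bounds for finite sums, and we borrow their use of one orthogonal block per pair of clients. Hannah et al. (2018) found the $\log(N/\kappa)$ speedup that appears in Theorem 4.2. Yue et al. (2023) proved an $\Omega(\kappa\log(1/\epsilon))$ oracle lower bound for PL functions. Our PL instance uses gates in the style of Carmon et al. (2020).

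The communication lemma we need is standard round elimination (Miltersen et al., 1998; Sen and Venkatesh, 2008), a technique that Assadi et al. (2019) applied to linear programming. Feldman (2016) used maxima over exponentially many nearly orthogonal linear functions as hard convex losses.

## 2 Setting

There are $N\ge2$ clients. Each $F_i$ is $\beta$-smooth and satisfies $|F_i-F|\le\zeta_F$ on $\mathbb R^d$. We write $x^*$ for a minimizer of $F$, $F^*=F(x^*)$ and $\kappa=\beta/\mu$. We consider three settings.

- **Strongly convex:** each $F_i$ is $\mu$-strongly convex, $\kappa\ge2$, and $F(0)-F^*\le\Delta$.
- **General convex:** each $F_i$ is convex, and $\|x^*\|\le D$.
- **PL condition:** $\|\nabla F(x)\|^2\ge2\mu(F(x)-F^*)$ for all $x$, and $F(0)-F^*\le\Delta$.

In each round the server contacts at most $S$ clients, chosen by any adaptive or random rule. Random coins and all reports from earlier rounds are public. Each contacted client reports:

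1. $K$ bits, which may depend arbitrarily on $F_i$ and the public information;
2. the value and gradient of $F_i$ at $K$ points, each chosen from the public information and the client's report so far.

After $R\ge1$ rounds the server outputs $\hat x$. An algorithm is specified for every $d$, and is *admissible* if $K=e^{o(d)}$ when the other parameters are fixed. This includes every first-order method with polynomially many local steps and arbitrary real-valued messages. It also includes methods that send Hessians at polynomial precision.

Let $\mathcal E(R)$ be the infimum over admissible algorithms of the worst-case value of $\mathbb EF(\hat x)-F^*$, where the worst case is over all dimensions and instances. Let $\mathcal R(\epsilon)=\min\{R:\mathcal E(R)\le\epsilon\}$. The letters $c$ and $C$ denote positive absolute constants.

## 3 Chaining under Function-Value Heterogeneity

Quadratic losses suggest that a bound on $\zeta_F$ could be very powerful. Two quadratics at bounded distance differ by a constant, so one client can solve the problem alone. In general, each client knows the approximate shape of every sublevel set of $F$ above height $O(\zeta_F)$. One might hope to use this shape as a preconditioner in every round. The following version of FedChain makes no such attempt.

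> **Algorithm 1.**
> 1. If $\Delta\le\zeta_F$, set $x_0=0$. Otherwise obtain $x_0$ from one round of local optimization.
> 2. Starting at $x_0$, spend the remaining rounds on a method for arbitrary heterogeneous clients.

**Lemma 3.1 (Warm start).**

- **Convex clients:** One round of FedAvg, with $K$ local steps of size $1/\beta$, has error at most $2\zeta_F+\beta\|x^*\|^2/(2K)$. If all clients participate, $2\zeta_F$ improves to $\zeta_F$.
- **PL condition:** One client can report a point with error at most $3\zeta_F$ using $O(d\log(2+\kappa\Delta/\zeta_F))$ bits.

In the strongly convex and PL settings we may therefore assume $F(x_0)-F^*\le3\Delta_F$. The proof is in Appendix A.

## 4 Convergence of the Chained Algorithms

**Theorem 4.1 (Full participation).** Let $S=N$.

- **Strongly convex:** $\mathcal E(R)\le C\Delta_F\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^{2R}$.
- **General convex:** $\mathcal E(R)\le\min\{\zeta_F,\,2\beta D^2/(R+1)^2\}$.
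- **PL condition:** $\mathcal E(R)\le3\Delta_F(1-1/\kappa)^{R-1}$.

**Theorem 4.2 (Partial participation).** Let $1\le S\le N$ and $\Lambda=\zeta_F/\epsilon\ge C$, and put $M=\min\{N,\kappa\Lambda\}$.

- **Strongly convex:**
$$\mathcal R(\epsilon)\le C\Big(\sqrt\kappa+\frac{M}{S\log(1+\sqrt{M/\kappa})}\Big)\log\Lambda.$$
- **General convex:** With $\kappa:=\beta D^2/\epsilon\ge C$,
$$\mathcal R(\epsilon)\le C\Big(\sqrt\kappa+\frac{M+\sqrt{M\kappa}}S\Big)\log\Lambda.$$

The strongly convex bound has order $(\sqrt\kappa+\sqrt{N\kappa}/S)\log\Lambda$ when $N\le\kappa$. When $N\ge\kappa\Lambda$ it has order $\sqrt\kappa\log\Lambda+\kappa\Lambda/S$, and no variance reduction is needed. The proofs are in Appendix B.

## 5 Lower Bounds

**Theorem 5.1 (Full participation).** Let $S=N$ be even.

- **Strongly convex:** $\mathcal E(R)\ge c\,\Delta_F\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^{2R}$.
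- **General convex:** For every $0<\epsilon\le\zeta_F$,
$$\mathcal E(R)\ge\epsilon-\frac{2(R+1)^2\epsilon^2}{\beta D^2}.$$
In particular, $\mathcal E(R)\ge\frac12\min\{\zeta_F,\frac{\beta D^2}{4(R+1)^2}\}$.
- **PL condition:** If $\kappa\ge C$, then $\mathcal E(R)\ge c\,\Delta_Fe^{-CR/\kappa}$.

**Theorem 5.2 (Partial participation).** Assume the hypotheses of Theorem 4.2.

- **Strongly convex:** If $\zeta_F\le\Delta$, then
$$\mathcal R(\epsilon)\ge c\Big(\sqrt\kappa+\frac{M}{S\log(1+\sqrt{M/\kappa})}\Big)\log\Lambda.$$
- **General convex:** $\mathcal R(\epsilon)\ge c\big(\sqrt\kappa+(M+\sqrt{M\kappa})/S\big)$.

The convex case has a sharp threshold. Under full participation, error $1.01\zeta_F$ costs one round. Error $0.99\zeta_F$ costs $\Omega(\sqrt{\beta D^2/\zeta_F})$ rounds, which is the order needed for unrelated clients.

Since $\zeta^2\le8\beta\zeta_F$, Theorem 5.1 also holds under gradient heterogeneity, with $\zeta^2/(8\beta)$ in place of $\zeta_F$. This removes a factor $\kappa^{3/2}$ from the strongly convex lower bound of Hou et al., and replaces $\sqrt\kappa$ by $\kappa$ in their PL exponent.

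**Proof idea.** Two groups of clients own the pointers on alternate levels of a wide tree. Each leaf has a candidate solution, and the minimizer is the candidate reached by following the pointers. A round of communication advances only one level.

To make convex clients similar, let $\Gamma$ be the pointwise maximum of all possible client losses, and replace each loss $f$ by $\max\{f,\Gamma-\zeta_F\}$. This reveals nothing, because $\Gamma$ is public. The difficulty is to keep the minimizer in place, which requires every possible loss to be small at every candidate. We achieve this by making the relevant inner products alternating sums along the common prefix of two paths. Their size is then that of one level, whatever the depth. The proofs are in Appendix C.

**Scope.** The lower bounds require high dimension. We do not determine the minimax rate under $\zeta$ alone, or the PL rate under partial participation. The variance-reduced upper bounds let the server sweep through the clients. The PL warm start uses unrestricted local computation. Replacing it by FedAvg gives error $O(\zeta^2/\mu)=O(\kappa\zeta_F)$ (Hou et al., 2022), at a cost of $O(\kappa\log\kappa)$ extra rounds.

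## Appendix A: Proofs for Local Update Methods

*Proof of Lemma 3.1.* A gradient step $x\mapsto x^+$ of size $1/\beta$ on a convex $F_i$ does not increase $F_i$, and it satisfies
$$F_i(x^+)\le F_i(x^*)+\tfrac\beta2\big(\|x-x^*\|^2-\|x^+-x^*\|^2\big).$$
So the last local iterate $x_i$ has $F_i(x_i)\le F_i(x^*)+\beta\|x^*\|^2/(2K)$. Averaging over the contacted clients gives
$$F(\bar x)\le\operatorname{avg}F(x_i)\le\operatorname{avg}F_i(x^*)+\zeta_F+\frac{\beta\|x^*\|^2}{2K}.$$
The last average is at most $F^*+\zeta_F$. It equals $F^*$ if all clients participate.

A smooth $\mu$-PL function satisfies $F(x)-F^*\ge\frac\mu2\operatorname{dist}(x,\arg\min F)^2$ (Karimi et al., 2016). Fix a public net of mesh $\sqrt{2\zeta_F/\beta}$ for the ball of radius $\sqrt{2\Delta/\mu}$, with at most $(1+2\sqrt{\kappa\Delta/\zeta_F})^d$ points. Some net point has error at most $\zeta_F$. Client 1 reports the net point that minimizes $F_1$, which has error at most $3\zeta_F$. ∎

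## Appendix B: Proofs for the Chained Algorithms

Write $\delta(x)=F(x)-F^*$ and $l_y(x)=F(y)+\langle\nabla F(y),x-y\rangle$. For convex clients, co-coercivity gives
$$\frac1N\sum_i\|\nabla F_i(x)-\nabla F_i(y)\|^2\le2\beta\big(F(x)-l_y(x)\big).\tag{1}$$

### B.1 Proof of Theorem 4.1

After $t$ rounds from $x$, AGD has error at most $2\beta\|x-x^*\|^2/(t+1)^2$ (Beck and Teboulle, 2009). Under the PL condition, a gradient step multiplies $\delta$ by at most $1-1/\kappa$. With Lemma 3.1, these facts prove the convex and PL claims.

In the strongly convex case, put $\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ and $\gamma=1/\sqrt{\mu\beta}$. We use FedSplit (Pathak and Wainwright, 2020), started at $z_i=x_0+\gamma\nabla F_i(x_0)$:
$$p_i=\operatorname{prox}_{\gamma F_i}(z_i),\qquad v_i=2p_i-z_i,\qquad z_i\leftarrow2\bar v-v_i.$$
The map $z_i\mapsto v_i$ is $\rho$-Lipschitz (Giselsson and Boyd, 2017), and the last update is an isometry of $(\mathbb R^d)^N$. The points $z_i^*=x^*+\gamma\nabla F_i(x^*)$ form a fixed point, at which $p_i=x^*$.

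By (1) and strong convexity, initially $\frac1N\sum_i\|z_i-z_i^*\|^2\le8\delta(x_0)/\mu$. Proximal maps are nonexpansive, so after $k+1$ rounds
$$\|\bar p-x^*\|^2\le8\rho^{2k}\delta(x_0)/\mu.$$
Running AGD from $\bar p$ for $\lceil\sqrt\kappa\rceil$ rounds gives error at most $16\rho^{2k}\delta(x_0)$. Take $k=R-2-\lceil\sqrt\kappa\rceil$, or return $x_0$ if this is negative. The claim follows because $\rho^{2\lceil\sqrt\kappa\rceil+4}\ge c$ for $\kappa\ge2$.

Local gradient descent computes each proximal point to any accuracy with $K$ independent of $d$. These errors accumulate at most additively, so they can be made negligible. ∎

### B.2 Proof of Theorem 4.2

We use a restarted minibatch form of Katyusha (Allen-Zhu, 2018). Let $\tau=1/(2\sqrt\kappa)$, let $b\ge2$ be a batch size, and let $\theta=1/b$. Given a snapshot $\tilde x$, one step is
$$y=\tau v+\theta\tilde x+(1-\tau-\theta)x,\qquad x^+=y-\frac g{2\beta},\qquad v^+=v-\frac g{2\beta\tau}.$$
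Here $g$ is $\nabla F(\tilde x)$ plus the average of $\nabla F_i(y)-\nabla F_i(\tilde x)$ over $b$ independent uniform clients. A step costs at most $\lceil b/S\rceil$ rounds, and a snapshot costs $\lceil N/S\rceil$.

Let $V$ be the variance of $g$. Use smoothness, expand the square, and note that $\beta\tau^2=\mu/4$. This gives
$$\mathbb E\big[F(x^+)+\tfrac\mu4\|v^+-x^*\|^2\big]\le\tau l_y(x^*)+\theta l_y(\tilde x)+(1-\tau-\theta)l_y(x)+\tfrac\mu4\|v-x^*\|^2+\tfrac{3V}{8\beta}.$$
By (1), $V\le2\beta\theta(F(\tilde x)-l_y(\tilde x))$.

A *stage* runs $\ell=\lceil12\sqrt\kappa\rceil$ steps from $x=v=x_{\rm in}$ and returns the average $x_{\rm out}$ of the iterates $x_1,\dots,x_\ell$. Let $\tilde x_k$ be the snapshot used at step $k$. Summing the last display and using $l_y\le F$ gives
$$(\tau+\theta)\sum_{k=1}^\ell\mathbb E\delta(x_k)\le\tfrac32\mathbb E\delta(x_{\rm in})+\frac1b\sum_{k=1}^\ell\mathbb E\delta(\tilde x_k).\tag{2}$$
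We can also run a stage with no snapshot, taking $\theta=0$ and a plain minibatch gradient. Then $V\le8\beta\zeta_F/b$ by Lemma D.1, so (2) holds with $3\zeta_F$ in place of $\delta(\tilde x_k)$.

We start from $\delta(x_0)\le3\zeta_F$ and distinguish three cases.

**Case $N\le\kappa$.** Take $b=\lceil\sqrt N\rceil$. The first snapshot is $x_{\rm in}$. Every $b$ steps, replace it by the average of the last $b$ iterates. By convexity, the last term of (2) is at most $\mathbb E\delta(x_{\rm in})+\theta\sum_k\mathbb E\delta(x_k)$. Since $\tau\ell\ge6$, a stage halves the expected error. It costs $O(\sqrt\kappa+\sqrt{N\kappa}/S)$ rounds, and $O(\log\Lambda)$ stages suffice.

**Case $\kappa<N\le\kappa\Lambda$.** With a fixed snapshot, (2) gives
$$\mathbb E\delta(x_{\rm out})\le\tfrac14\mathbb E\delta(x_{\rm in})+\tfrac{2\sqrt\kappa}b\,\mathbb E\delta(\tilde x).$$
An *epoch* takes its starting point as the snapshot and runs stages $j=1,\dots,J$ with $b=\lceil2^{j+2}\sqrt\kappa\rceil$. By induction, it reduces an expected error bound $E$ to $2^{-J}E$. It costs $O(J\sqrt\kappa+(2^J\kappa+N)/S)$ rounds. Take $J=\lceil\log_2(2N/\kappa)\rceil$ and run $O(\log\Lambda/J)$ epochs.

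**Case $N>\kappa\Lambda$.** Run one epoch with no snapshot, with $E=3\zeta_F$ and $J=\lceil\log_2(3\Lambda)\rceil$. It costs $O(\sqrt\kappa\log\Lambda+\kappa\Lambda/S)$ rounds.

For general convex losses, add $\epsilon\|x\|^2/(2D^2)$ to every client. This leaves $\zeta_F$ unchanged, and it suffices to solve the new problem to accuracy $\epsilon/2$. ∎

## Appendix C: Lower Bound

### C.1 The tree

Each construction uses a rooted tree of depth $T$. Nodes at depths $0,\dots,r$ have $B$ children, and deeper internal nodes have one child. Each internal node $v$ has an independent uniform pointer $\pi(v)$ to a child. Player $j\in\{0,1\}$ knows the pointers at depths congruent to $j$ modulo 2.

A node is *$j$-consistent* if its path from the root follows every pointer of player $j$ that it meets. Let $\mathcal C_j$ be the set of $j$-consistent leaves. The *true leaf* $q^*$ is the unique element of $\mathcal C_0\cap\mathcal C_1$. Write $q_t$ for the ancestor of a leaf $q$ at depth $t$. Then:

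$$\text{if } q\in\mathcal C_j\setminus\{q^*\},\text{ the last common ancestor of } q \text{ and } q^* \text{ has depth}\not\equiv j \pmod 2.\tag{3}$$

Fix $0<\eta\le\min\{\frac18,\frac1{2T+1}\}$ and put $B=\lfloor e^{\eta^2m/(8T)}\rfloor$. For large $m$ there are unit vectors $z_v\in\mathbb R^m$, one per node, with $|\langle z_v,z_{v'}\rangle|\le\eta$ for $v\ne v'$. Indeed, for normalized random sign vectors each pair fails with probability at most $2e^{-\eta^2m/2}$, and there are at most $(T+1)B^T$ nodes. These vectors are public. All $o(\cdot)$ terms refer to $m\to\infty$, and $d$ will be a fixed multiple of $m$.

We smooth convex functions with the Moreau envelope
$$\operatorname{env}_L\psi(x)=\min_w\big[\psi(w)+\tfrac L2\|x-w\|^2\big].$$
We use the following standard facts.

- The envelope is convex, $L$-smooth and at most $\psi$. It has the same minimizers and minimum value as $\psi$.
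- The operation preserves order and commutes with adding constants.
- If $\psi$ is $G$-Lipschitz, then $\operatorname{env}_L\psi\ge\psi-G^2/(2L)$.
- If $g\in\partial\psi(w)$, then at $w+g/L$ the envelope has gradient $g$ and value $\psi(w)+\|g\|^2/(2L)$.

**Reports are short.** Each $\psi$ below is the maximum of a public convex function and a private subset of a public list of $e^{O(m)}$ affine functions. Consider a query at $x$, with minimizing point $w$. By Carathéodory's theorem, the inclusion $L(x-w)\in\partial\psi(w)$ remains true after discarding all but $d+1$ active private pieces. The indices of the retained pieces therefore determine the value and gradient of the envelope at $x$.

A player can thus simulate a round of reports from all of its clients using $e^{o(m)}$ bits. By Lemma D.2, after $r$ rounds any guess of $q^*$ is correct with probability $o(1)$.

Each proof bounds the expected error over random instances, so some fixed instance attains the bound.

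### C.2 Strongly convex functions

**Proposition C.1.** Let $n$ be an integer with $1\le n\le N/2$, and put
$$\nu=\frac{\mu N}{2\lfloor N/(2n)\rfloor},\quad L=\beta-\mu,\quad s=\sqrt{1+L/\nu},\quad\rho=\frac{s-1}{s+1},\quad r=\min\{R,\lfloor2SR/n\rfloor\}.$$
For every $H>0$ and every admissible algorithm, there are $\beta$-smooth, $\mu$-strongly convex clients with
$$|F_i-F|\le H,\qquad F(0)-F^*\le H,\qquad\mu\|x^*\|^2\le\rho H,$$
on which $\mathbb EF(\hat x)-F^*\ge c_0H\rho^{2r+1}$, where $c_0=1/3000$.

*Proof.* Note that $n\mu\le\nu\le2n\mu$. Put $\lambda=\nu s$. By the rescaling $F_i(x)\mapsto a^2F_i(x/a)$, it suffices to treat $H=4\lambda\rho$.

**The instance.** Let $T=r+\lceil s\rceil$, $\omega_t=(1+1/T)^{-t}$ and $a_t=\rho^t\sqrt{\omega_t}$. For a given player $j$, write $\sigma_t=(-1)^{t+j}$. For each leaf $q$, define vectors in $(\mathbb R^m)^T$ by
$$x_q=(a_tz_{q_t})_{t=1}^T,\qquad g_{j,q}=\big(\nu(\sigma_ts-1)a_tz_{q_t}\big)_{t=1}^T,$$
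$$w_{j,q}=x_q-\frac{g_{j,q}}L=\Big(\frac s{s+\sigma_t}a_tz_{q_t}\Big)_{t=1}^T.$$
The last equality uses $L=\nu(s^2-1)$.

The variable is $x=(x^{(1)},\dots,x^{(n)})$, with each block in $(\mathbb R^m)^T$. Block $k$ has its own independent pointers, sets $\mathcal C_j^k$ and true leaf $q^k$. Define
$$\Gamma(x)=\max\Big\{0,\ \max_{k,j,q}\langle g_{j,q},x^{(k)}\rangle\Big\},\qquad\psi_{k,j}(x)=\max\Big\{\max_{q\in\mathcal C_j^k}\langle g_{j,q},x^{(k)}\rangle,\ \Gamma(x)-H\Big\}.$$
The maximum in $\Gamma$ runs over all leaves, so $\Gamma$ is public.

Give each $\psi_{k,j}$ to $\lfloor N/(2n)\rfloor$ clients, and give $\max\{0,\Gamma-H\}$ to any remaining clients. A client holding $\psi$ has loss $\operatorname{env}_L\psi+\frac\mu2\|\cdot\|^2$, which is $\beta$-smooth and $\mu$-strongly convex. Every $\psi$ lies between $\Gamma-H$ and $\Gamma$. Hence $|F_i-F|\le H$ everywhere.

**Inner products.** Each inner product below has the form $\sum_tc_t\langle z_{q_t},z_{q'_t}\rangle$, with the stated coefficients:
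$$\begin{aligned}
\langle g_{j,q'},w_{j,q}\rangle:&\quad c_t=\sigma_t\lambda\rho^{2t+\sigma_t}\omega_t,\\
\langle g_{1-j,q'},w_{j,q}\rangle:&\quad c_t=-\sigma_t\lambda\rho^{2t}\omega_t,\\
\langle g_{j,q'},x_q\rangle:&\quad c_t=(\sigma_t\lambda-\nu)\rho^{2t}\omega_t.
\end{aligned}$$
The exponent $2t+\sigma_t$ is nondecreasing and at least 1. In the first two rows, the coefficients therefore alternate in sign, with nonincreasing magnitudes at most $\lambda\rho$. So the common prefix of $q$ and $q'$ contributes at most $\lambda\rho$ in absolute value. In the third row the prefix contributes at most $\lambda\rho$, since the terms containing $\nu$ are negative. In every row, the levels after the prefix contribute at most $2\lambda\rho\,\eta T\le\lambda\rho$. Thus
$$\text{all three inner products are at most } H/2,\qquad\langle g_{j,q},w_{j,q}\rangle\ge-H/4.\tag{4}$$

Now let $q=q^k$ and $q'\in\mathcal C_j^k\setminus\{q\}$, with last common ancestor at depth $h$. With the coefficients of the first row,
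$$\langle g_{j,q}-g_{j,q'},w_{j,q}\rangle=\sum_{t>h}c_t\big(1-\langle z_{q_t},z_{q'_t}\rangle\big)\ge0.\tag{5}$$
To see the inequality, note that the first term is positive by (3). The terms alternate in sign, and their magnitudes are nonincreasing because $\frac{1+\eta}{1-\eta}\le1+\frac1T=\omega_t/\omega_{t+1}$.

**The minimizer.** Let $x^*=(x_{q^1},\dots,x_{q^n})$. Fix $k$ and $j$, and obtain $w$ from $x^*$ by replacing block $k$ with $w_{j,q^k}$. By (4), $\Gamma(w)-H\le-H/2$. So by (4) and (5), the piece indexed by $q^k$ attains the maximum in $\psi_{k,j}(w)$.

It follows that $\nabla\operatorname{env}_L\psi_{k,j}(x^*)$ equals $g_{j,q^k}$ in block $k$ and is zero elsewhere. The envelopes of the remaining clients have value and gradient zero at $x^*$, since $\Gamma(x^*)\le H/2$. Block $k$ of $\nabla F(x^*)$ is therefore
$$\frac\mu{2\nu}(g_{0,q^k}+g_{1,q^k})+\mu x_{q^k}=0,$$
so $x^*$ minimizes $F$. We also have $F(0)\le0$ and, by (4), $F^*\ge-H/4$. Since $1-\rho^2=4s/(s+1)^2$ lies in $[1/s,4/s]$, we get $\mu\|x^*\|^2\le\nu s\rho^2\le\rho H$.

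**The error.** We have $\omega_t\ge1/e$ and $\rho^{2s}\le e^{-4}$. Distinct leaves have distinct ancestors at every depth $t>r$, so
$$\|x_q-x_{q'}\|^2\ge\sum_{t=r+1}^Ta_t^2\ge\frac{s\rho^{2r+2}}{5e}.$$
Decode $\hat x^{(k)}$ to a nearest $x_q$. If the result is not $x_{q^k}$, then $\|\hat x^{(k)}-x_{q^k}\|^2\ge s\rho^{2r+2}/(20e)$.

Let $R_k$ count the rounds in which some client of block $k$ is contacted. Since $R_k\le R$ and $\sum_kR_k\le SR$, at least half the blocks have $R_k\le r$.

For fixed $k$, treat the pointers of the other blocks as public coins. The two players can then simulate the algorithm, communicating only in rounds that involve block $k$, and aborting if there are more than $r$ such rounds. By Section C.1, the probability that $R_k\le r$ and block $k$ is decoded correctly is $o(1)$.

For large $m$, the expected number of incorrectly decoded blocks is therefore at least $n/3$. Strong convexity gives
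$$\mathbb EF(\hat x)-F^*\ge\frac\mu2\cdot\frac n3\cdot\frac{s\rho^{2r+2}}{20e}\ge\frac{H\rho^{2r+1}}{960e}.\qquad∎$$

*Proof of Theorem 5.1, strongly convex case.* Take $n=1$ and $H=\Delta_F$. Since $N$ is even, $\nu=\mu$, $s=\sqrt\kappa$ and $r=R$. ∎

### C.3 Partial participation

*Proof of Theorem 5.2.* In Proposition C.1, put $u=\nu/L\le4n/\kappa$. Then
$$1/\rho=(\sqrt{1+u}+\sqrt u)^2\le\big(1+4\sqrt{n/\kappa}\big)^2.\tag{6}$$
We use two choices of $n$. The first is $n=1$, together with $R\ge r$. The second is $n=\lfloor\min\{N/2,c_1\kappa\Lambda\}\rfloor=\Theta(M)$, together with $R\ge nr/(2S)$. Here $c_1$ is a small constant, and $\Lambda$ is large enough that $c_1\kappa\Lambda\ge1$.

**Strongly convex case.** Take $H=\zeta_F$. If $\mathcal E(R)\le\epsilon$, then $\rho^{-(2r+1)}\ge c_0\Lambda$. By (6), $1/\rho<c_0\Lambda$ when $c_1$ is small and $\Lambda$ is large. Hence $r\ge1$, and (6) gives
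$$r\ge\frac{c\log\Lambda}{\log(1+\sqrt{n/\kappa})}.$$
The two choices of $n$ give the two terms of the bound.

**General convex case.** Take $\mu=2\epsilon/(c_0D^2)$ and $H=2\epsilon/(c_0\rho)$. The condition number $\beta/\mu$ is a constant multiple of $\kappa=\beta D^2/\epsilon$, and it is at least 2 when $\kappa\ge C$. The instance has $\|x^*\|\le D$. By (6), $H\le\zeta_F$ when $c_1$ is small and $\Lambda$ is large.

Now $\mathcal E(R)\le\epsilon$ forces $\rho^{2r}\le1/2$. Hence $r\ge1$ and $r\ge c\sqrt{\kappa/n}$. The two choices of $n$ again give the claim. ∎

### C.4 General convex functions

*Proof of Theorem 5.1, general convex case.* Use one tree with $r=R$ and $T=R+1$. Give each leaf an independent fair bit, known to the player $j\equiv T \pmod 2$. Remove the leaves with bit 0 from that player's set $\mathcal C_j$. For $x=(x_1,\dots,x_T)\in(\mathbb R^m)^T$, define
$$x_q=\frac D{\sqrt T}(z_{q_t})_{t=1}^T,\qquad\ell_q(x)=\epsilon+\frac{2\epsilon\sqrt T}D\sum_{t=1}^T(-1)^t\langle z_{q_t},x_t\rangle.$$
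Each $\ell_q$ is $(2\epsilon T/D)$-Lipschitz. Put $\xi=2T\eta$. If the last common ancestor of $q$ and $q'$ has depth $h$, then
$$|\ell_q(x_{q'})-(-1)^h\epsilon|\le\xi\epsilon.\tag{7}$$
With the convention $\max\emptyset=-\infty$, let
$$f_j=\max_{q\in\mathcal C_j}(-1)^j\ell_q,\qquad\Gamma=\max\Big\{(1+\xi)\epsilon,\ \max_q|\ell_q|\Big\},\qquad\psi_j=\max\{f_j,\Gamma-2\epsilon\}.$$
Half the clients hold $\operatorname{env}_\beta\psi_0$ and half hold $\operatorname{env}_\beta\psi_1$. These functions differ by at most $2\epsilon$, so $|F_i-F|\le\epsilon\le\zeta_F$.

Suppose that $q^*$ has bit 0. For every $q\in\mathcal C_j$, the last common ancestor of $q$ and $q^*$ then has depth $h\not\equiv j$. This is (3) when $q\ne q^*$, and it follows from the removal rule when $q=q^*$. By (7), $f_j(x_{q^*})\le-(1-\xi)\epsilon$ and $\Gamma(x_{q^*})=(1+\xi)\epsilon$. So $x_{q^*}$ minimizes both $\psi_j$. It has norm $D$, and $F^*=-(1-\xi)\epsilon$. These are our hard instances.

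If instead $q^*$ has bit 1, then $f_0+f_1\ge\ell_{q^*}-\ell_{q^*}=0$ everywhere.

Let the players run the algorithm, extended arbitrarily to inputs outside the class. In one further round, each names a leaf attaining $f_j(\hat x)$. They guess that the bit is 0 exactly when $f_0(\hat x)+f_1(\hat x)<0$. Their success probability is
$$\tfrac12+\tfrac12\Pr\big[f_0(\hat x)+f_1(\hat x)<0\mid\text{bit }0\big].$$
By Lemma D.2, with $R+1$ rounds and binary labels at depth $R+1$, this is at most $\frac12+o(1)$. So on the hard instances, with probability $1-o(1)$,
$$F(\hat x)\ge\frac{f_0(\hat x)+f_1(\hat x)}2-\frac{(2\epsilon T/D)^2}{2\beta}\ge-\frac{2T^2\epsilon^2}{\beta D^2}.$$
The error is always nonnegative. Letting $m\to\infty$ and then $\eta\to0$ proves the bound. ∎

### C.5 The PL condition

*Proof of Theorem 5.1, PL case.* Use one tree with $r=R$ and $T=R+\lceil\kappa\rceil$. Put $\alpha^2=1-C_1/\kappa$, where the constant $C_1\ge1$ is chosen below and $\kappa\ge2C_1$. Write $z_t^*=z_{q_t^*}$. We use the variables $u_t=x_t/\alpha^t$ and $e_t=u_t-z_t^*$, with $u_0=z_0^*$.

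**The instance.** Fix a smooth, radially nonincreasing bump $A:\mathbb R^m\to[0,1]$ with a profile independent of $m$. It equals 1 on the ball of radius $1/4$ and vanishes outside the ball of radius $1/2$. The balls of radius $1/2$ around the $z_v$ are disjoint. Define
$$h_t(u,u')=1-\sum_{v\text{ at depth }t-1}A(u-z_v)\,e^{-\|u'-z_{\pi(v)}\|^2}\ \in[0,1].$$
Let $\mathcal W_{j,t}$ be the set of nodes at depth $t$ that are not $j$-consistent, and define
$$P_{j,t}=\operatorname{env}_1\Big[u\mapsto\max\Big\{0,\ \|u\|-1,\ \max_{v\in\mathcal W_{j,t}}\langle z_v,u\rangle-\tfrac18\Big\}\Big],\qquad P_t=P_{0,t}+P_{1,t}.$$
The function $P_t$ is convex and nonnegative, and it vanishes at $0$ and at $z_t^*$.

Every node $v\ne q_t^*$ at depth $t$ lies in some $\mathcal W_{j,t}$. Within distance $1/2$ of $z_v$, the corresponding bracketed function is at least $3/8$. That function is nonnegative and 1-Lipschitz, so its envelope there is at least $\frac12(3/8)^2$. Hence
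$$P_t(u)\ge\tfrac1{15}\quad\text{if }\|u-z_v\|\le\tfrac12\text{ for some }v\ne q_t^*\text{ at depth }t.\tag{8}$$

Put $C_0=40\sup\|\nabla A\|\ge160$. For each $j$, half the clients hold
$$F_j(x)=\sum_{t=1}^T\alpha^{2t}\Big[(\|u_t\|-1)_+^2+2C_0P_{j,t}(u_t)+2\cdot\mathbf 1\{t-1\equiv j\}\,h_t(u_{t-1},u_t)\Big].$$
This depends only on the pointers of player $j$. A query to $h_t$ is answered by at most one pointer, so reports remain short. The global loss is
$$F(x)=\sum_{t=1}^T\alpha^{2t}\big[(\|u_t\|-1)_+^2+C_0P_t(u_t)+h_t(u_{t-1},u_t)\big].$$
It is nonnegative and vanishes at $x^*=(\alpha^tz_t^*)_t$.

The bumps are disjoint and each block appears in at most two of the $h_t$. So both $F_j$ are $\beta_0$-smooth for an absolute constant $\beta_0$. Both bracketed functions lie between $(\|u\|-1)_+$ and $(\|u\|-1)_++1$, so $|P_{0,t}-P_{1,t}|\le1$. Consequently
$$|F_j-F|\le\frac C{1-\alpha^2},\qquad F(0)-F^*\le\frac1{1-\alpha^2}.\tag{9}$$

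**The PL inequality.** Write $\nabla_{x_t}F=\alpha^tG_t$, where
$$G_t=\nabla_{u_t}\big[(\|u_t\|-1)_+^2+C_0P_t(u_t)+h_t+\alpha^2h_{t+1}\big],\qquad h_{T+1}=0.$$
The first two terms are convex and vanish at $z_t^*$. They contribute at least $(\|e_t\|-2)_+^2+C_0P_t(u_t)$ to $\langle G_t,e_t\rangle$.

The last term contributes zero unless $u_t$ lies in a bump. In the bump around $z_t^*$ its contribution is nonnegative, because $A$ is radially nonincreasing. In any other bump we have $\|e_t\|\le5/2$, so by (8) its contribution is at least $-\frac52\sup\|\nabla A\|\ge-C_0P_t(u_t)$. In all cases,
$$\langle G_t,e_t\rangle\ge(\|e_t\|-2)_+^2+\langle\nabla_{u_t}h_t,e_t\rangle.$$
This has two consequences.

- Since $\|\nabla_{u_t}h_t\|\le1$, we always have $\|e_t\|\le\|G_t\|+5$.
- If $\|e_{t-1}\|\le1/4$, the last inner product equals $2\|e_t\|^2\exp(-\|e_t\|^2)$. In that case $\|e_t\|\le C\|G_t\|$.

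Let $t_0$ be the first index with $\|e_{t_0}\|>1/4$. The second consequence applies to all $t\le t_0$, and in particular $\|G_{t_0}\|\ge c$. Using the first consequence for $t>t_0$, we get
$$\|x-x^*\|^2=\sum_t\alpha^{2t}\|e_t\|^2\le C\|\nabla F(x)\|^2+\frac{50\,\alpha^{2t_0}}{1-\alpha^2}\le\frac{C'}{1-\alpha^2}\|\nabla F(x)\|^2.$$
If there is no such $t_0$, the second consequence gives the final bound directly. Since $F(x)\le\frac{\beta_0}2\|x-x^*\|^2$, the function $F$ is $(\beta_0/\kappa)$-PL when $C_1$ is a large enough absolute constant.

**The error.** If the output has $\|e_t\|<1/2$ for some $t>R$, then decoding block $t$ to the nearest $z_v$ identifies $q^*$. By Section C.1 and a union bound over $t$, this has probability $o(1)$.

Whenever $\|e_t\|\ge1/2$, either (8) applies or $u_t$ is at distance at least $1/2$ from every $z_v$ at depth $t$. In the second case $h_t\ge1-e^{-1/4}\ge1/5$. In both cases, level $t$ contributes at least $\alpha^{2t}/5$ to $F$. So for large $m$,
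$$\mathbb EF(\hat x)-F^*\ge\frac16\sum_{t=R+1}^T\alpha^{2t}\ge\frac{c\,e^{-2C_1R/\kappa}}{1-\alpha^2}.$$
Finally, rescale the values so that both bounds in (9) are at most $\Delta_F$, and rescale the argument so that the smoothness is $\beta$. This preserves $\kappa$ and proves the claim. ∎

## Appendix D: Technical Lemmas

**Lemma D.1.** For $\beta$-smooth clients, $\zeta^2\le8\beta\zeta_F$.

*Proof.* The function $f=F_i-F$ is $2\beta$-smooth and bounded in absolute value by $\zeta_F$. Hence
$$2\zeta_F\ge f(x)-f\Big(x-\frac{\nabla f(x)}{2\beta}\Big)\ge\frac{\|\nabla f(x)\|^2}{4\beta}.\qquad∎$$

**Lemma D.2 (Round elimination).** Consider a $B$-ary tree of depth $r$ with independent uniform pointers. Each node at depth $r$ has an independent uniform label from a set of size $B'$. Two players own the data at alternate depths. They share random coins and exchange $r$ rounds of simultaneous $b$-bit messages. Any guess made from the transcript and the coins equals the label at the end of the pointer path with probability at most
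$$1/B'+r\sqrt{b/B}.$$

In Section C.1 the labels are the pointers at depth $r$, so $B'=B$. In Section C.4 they are the bits.

*Proof.* We first make the protocol alternating. For $l=1,\dots,r$, the owner of depth $l$ sends its messages for rounds $l-1$ and $l$. It has received everything needed to compute them. After these $r$ messages, each of at most $2b$ bits, the player who does not own depth $r$ knows the whole transcript and makes the guess.

We prove the bound for all alternating protocols of this form by induction on $r$. For $r=0$, the guesser has no information about the label.

For $r\ge1$, fix the coins. Let $J$ be the root pointer. Let $X_1,\dots,X_B$ be the first sender's data in the $B$ subtrees, and let $Y_1,\dots,Y_B$ be the other player's. The first sender does not own the root, so the first message $W$ depends only on the $X_l$. These are independent, so in nats
$$\sum_lI(W;X_l)\le2b\ln2.$$
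By Pinsker's and Jensen's inequalities, the law of $(J,W,X_J)$ is within $\sqrt{b/B}$ in total variation of the product of its marginals.

Given an instance of depth $r-1$, the players draw $(J,W)$ from public coins and place the instance in subtree $J$. The first sender draws the other $X_l$ from their conditional law given $(J,W,X_J)$, choosing arbitrarily if the condition has probability zero. The other player draws the other $Y_l$ independently. They then run the protocol from its second message.

This is a protocol of the required form for depth $r-1$. Its success probability is smaller than the original one by at most $\sqrt{b/B}$, which completes the induction. ∎
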